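\documentclass[12pt]{amsart}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\LP}{LP}

\title[Enumerating equilibria of rank-1 games without duality]
{Enumerating the equilibria of non-degenerate rank-1 games without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Theobald showed that a parametric simplex algorithm lists all Nash equilibria of a non-degenerate bimatrix game of rank~1, in time polynomial in the product of the vertex numbers of the two best response polyhedra. We give a short, self-contained proof that uses no dual program, no general position assumption and no perturbation. It bounds the number of iterations by the sum of the two vertex numbers.
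\end{abstract}

\maketitle

\section{Introduction}

A bimatrix game $(A,B)$ is a \emph{game of rank~1} if $A+B$ has rank at most~1. Kannan and Theobald \cite{kt} proposed these games as a first step beyond zero-sum games. One Nash equilibrium of such a game can be found in polynomial time \cite{agms}, but there may be exponentially many, even if the game is non-degenerate \cite{vs12}.

The first enumeration method to exploit the rank condition is due to Theobald \cite{theobald}. It moves a single parameter through an interval and solves a linear program that depends on it. Whenever the optimal basis changes, it tests one point. His main theorem \cite[Theorem~4.5]{theobald} states that for a non-degenerate game this finds all equilibria, in time polynomial in $f_0(P)f_0(Q)$. Here $P$ and $Q$ are the best response polyhedra and $f_0$ counts vertices. A time bound of this form can also be met by listing all vertices (see \cite{arss}). The point of the theorem is that the one-parameter sweep suffices, so we prove it for that algorithm.

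Our proof rests on two observations. First, the linear program falls into a problem on $P$ and a problem on $Q$, and the same rule solves both: follow the edge of least slope. The sweep therefore just merges two sorted lists, and it has fewer than $f_0(P)+f_0(Q)$ iterations. Second, equilibria are vertices of $P\times Q$, whereas between two basis changes the sweep is inside a line segment. Hence it cannot pass an equilibrium without stopping. Ties in the pivot rule affect neither observation.

Section~\ref{se:prelim} fixes notation and compares the argument with earlier ones. The proof is in Section~\ref{se:nondeg}. It is followed by a short description of the equilibria of degenerate games and by an example.

\section{Preliminaries}\label{se:prelim}

\subsection{Bimatrix games}

Let $A,B\in\R^{m\times n}$, and let $\mathcal S_1\subset\R^m$ and $\mathcal S_2\subset\R^n$ be the simplices of mixed strategies. A pair $(x,y)\in\mathcal S_1\times\mathcal S_2$ is a \emph{Nash equilibrium} if its payoffs satisfy $x^TAy=\max_i(Ay)_i$ and $x^TBy=\max_j(B^Tx)_j$. The game is \emph{non-degenerate} if no mixed strategy has more pure best responses than nonzero entries. The best response polyhedra are
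\begin{align*}
 P&=\{(x,\pi_2)\ :\ x\ge0,\ B^Tx\le\pi_2\one,\ \one^Tx=1\},\\
 Q&=\{(y,\pi_1)\ :\ y\ge0,\ Ay\le\pi_1\one,\ \one^Ty=1\}.
\end{align*}
They have dimensions $m$ and $n$, and their only unbounded direction is that of increasing last coordinate. In particular, every nonempty face contains a vertex. Each pure strategy gives a vertex, so
\begin{equation}\label{eq:size}
 m+n\ \le\ f_0(P)+f_0(Q)\ \le\ 2f_0(P)f_0(Q).
\end{equation}

For $p=(x,\pi_2)\in P$ and $q=(y,\pi_1)\in Q$ put
\[
 F(p,q)=x^T(A+B)y-\pi_1-\pi_2 .
\]
This is the function of Mangasarian and Stone \cite{ms}. The following facts are classical (see also \cite{vs02}), and we include their proof.

\begin{lemma}\label{le:zeros}
We have $F\le0$ on $P\times Q$, and the zeros of $F$ are the Nash equilibria together with their payoffs. If the game is non-degenerate, then exactly $m$ inequalities are binding at each vertex of $P$, exactly $n$ at each vertex of $Q$, and every zero of $F$ is a vertex of $P\times Q$.
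\end{lemma}

\begin{proof}
The first assertion is read off from
\[
 -F(p,q)=\sum_{i=1}^m x_i\bigl(\pi_1-(Ay)_i\bigr)+\sum_{j=1}^n y_j\bigl(\pi_2-(B^Tx)_j\bigr),
\]
where all factors are nonnegative. Non-degeneracy allows at most $m$ binding inequalities at a point of $P$, and a vertex needs at least $m$. A point with $m$ binding inequalities is a vertex: the face they define contains a vertex, which has no further binding inequality and is thus determined by these $m$. The same holds for $Q$ with $n$ in place of $m$. At a zero of $F$, each of the $m+n$ products above supplies a binding inequality. So there are $m$ in $P$ and $n$ in $Q$.
\end{proof}

We measure time in arithmetic operations and comparisons. In a non-degenerate game, each edge at a vertex of $P$ or $Q$ arises by releasing one binding inequality. One matrix inversion and one ratio test per edge thus give all neighbors of a vertex in time $O((m+n)^3)$.

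\subsection{Earlier work on games of rank 1}

Theobald \cite{theobald} builds on the parametric method of Konno and Kuno \cite{kk}. He forms a dual program with $2(m+n)+3$ variables, obtains the range of each basis from complementary slackness, and treats primal and dual pivots separately. He works in general position and refers to perturbation techniques for the remaining cases. That no equilibrium escapes the tests is left implicit.

Later proofs concern a different algorithm, which intersects a path with a hyperplane. Adsul, Garg, Mehta and Sohoni \cite{agms} enlarge one polyhedron by a parameter and assume that the enlarged polyhedron is non-degenerate too. They show that the completely labeled pairs form paths and cycles, and then that there is one path and no cycle. Garg, Jiang and Mehta \cite[Section~3]{gjm} give a concise version of this argument, using the existence of equilibria and the convexity of optimal sets. Adsul, Garg, Mehta, Sohoni and von Stengel \cite{agmss} obtain the path from the primal and dual solutions of a family of zero-sum games. With the theory of Adler and Monteiro \cite{am}, they also cover degenerate games.

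The proof below needs no auxiliary game, enlarged polyhedron or dual solution, and no existence theorem for equilibria. Its tools are old. Lemma~\ref{le:path} is the parametric objective rule of Gass and Saaty \cite{gs}, also called the shadow vertex rule. The objective to which we apply it on $Q$ is the one used in \cite[Section~4]{agmss}. Parametric methods for low-rank bilinear programs over a product of polyhedra appear in Yajima and Konno \cite{yk}. Our contribution is to show that this one rule, used twice, carries out all of Theobald's algorithm, and that Lemma~\ref{le:zeros} then gives its correctness.

\section{The parametric algorithm for games of rank 1}

Write $A+B=bc^T$; such vectors $b$ and $c$ are found in time $O(mn)$. For $\xi$ between $\xi_{\min}=\min_jc_j$ and $\xi_{\max}=\max_jc_j$, consider
\[
 \LP(\xi):\qquad \max\ \bigl\{\,\xi\,b^Tx-\pi_2-\pi_1\ :\ (x,\pi_2)\in P,\ (y,\pi_1)\in Q,\ c^Ty=\xi\,\bigr\}.
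\]
On the feasible set of $\LP(\xi)$ the objective equals $F$.

\subsection{Non-degenerate games}\label{se:nondeg}

A \emph{basis} is a choice of $m$ inequalities of $P$ and $n-1$ of $Q$ which, read as equations, form a nonsingular system with the three equations of $\LP(\xi)$. The solution of this system is an affine function of $\xi$. The basis is \emph{optimal} at $\xi$ if its solution is feasible and optimal for $\LP(\xi)$. The algorithm of \cite{theobald} is as follows.

\begin{enumerate}
\item Start with $\xi=\xi_{\min}$.
\item Take an optimal solution of $\LP(\xi)$. If its value is $0$, output $(x,y)$.
\item If $\xi=\xi_{\max}$, halt. Otherwise choose a basis that is optimal on an interval $[\xi,\xi']$ with $\xi'>\xi$, and take $\xi'$ maximal for this basis. Replace $\xi$ by $\xi'$ and return to Step~2.
\end{enumerate}

We call the values of $\xi$ at which Step~2 is executed the \emph{stops}.

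To carry out these steps we treat $P$ and $Q$ alike. Let $(R,s,\pi)$ stand for either $(P,\,b^Tx,\,\pi_2)$ or $(Q,\,c^Ty,\,\pi_1)$.

\begin{lemma}\label{le:path}
For every game of rank~1 there are an edge path $v_0,\dots,v_r$ in $R$, with $r\ge0$, and numbers $-\infty=t_0<t_1\le\dots\le t_r<t_{r+1}=\infty$ such that:
\begin{enumerate}
\item[(a)] $v_i$ maximizes $ts-\pi$ on $R$ for every real $t\in[t_i,t_{i+1}]$;
\item[(b)] $s$ increases strictly along the path, from its minimum on $R$ to its maximum;
\item[(c)] each point of the path minimizes $\pi$ among the points of $R$ with the same value of $s$.
\end{enumerate}
If the game is non-degenerate, they can be computed in time $O((m+n)^3f_0(R))$.
\end{lemma}

\begin{proof}
A vertex maximizes a linear function if and only if no edge at that vertex improves it, and $ts-\pi$ decreases along unbounded edges. Write $\Delta s$ and $\Delta\pi$ for the increments from a vertex $v$ to a neighbor. Then $v$ maximizes $ts-\pi$ if and only if
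\begin{equation}\label{eq:local}
 t\,\Delta s\le\Delta\pi\qquad\text{for all neighbors of }v .
\end{equation}

Start at the vertex of a pure strategy, and move to a neighbor with lexicographically smaller $(s,\pi)$ as long as there is one. The final vertex $v_0$ satisfies \eqref{eq:local} for all sufficiently negative $t$.

Suppose that $v_i$ satisfies \eqref{eq:local} at $t=t_i$ (for $i=0$, at all sufficiently negative $t$). As $t$ grows, the inequalities with $\Delta s\le0$ stay true. If there are no others, end the path with $r=i$. Otherwise, among the neighbors with $\Delta s>0$, let $v_{i+1}$ be any one of least slope $\Delta\pi/\Delta s$, and let $t_{i+1}$ be this slope. Then $t_{i+1}\ge t_i$, and $v_i$ satisfies \eqref{eq:local} up to $t=t_{i+1}$. There $v_{i+1}$ has the same objective value as $v_i$, so it is a maximizer too, and we continue from it.

Neither phase visits a vertex twice. This gives termination, the time bound and (a). Letting $t\to\pm\infty$ in (a) completes (b). Both ends of the edge $[v_{i-1},v_i]$ maximize $t_is-\pi$. So every point of the path maximizes $ts-\pi$ for some $t$, which implies (c).
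\end{proof}

Let $p_0,\dots,p_k$ be the path in $P$, and from now on let $t_i$ denote the numbers belonging to it. Let $q_0,\dots,q_l$ be the path in $Q$, and put $\xi_j=s(q_j)$. By (b), for each $\xi\in[\xi_{\min},\xi_{\max}]$ the path in $Q$ has exactly one point $q(\xi)$ with $c^Ty=\xi$.

The program $\LP(\xi)$ asks us to maximize $\xi\,b^Tx-\pi_2$ on $P$ and, independently, to minimize $\pi_1$ on $Q\cap\{c^Ty=\xi\}$. By (a) and (c),
\begin{equation}\label{eq:solution}
 (p_i,q(\xi))\ \text{ is optimal for $\LP(\xi)$ whenever }\ t_i\le\xi\le t_{i+1}.
\end{equation}
This settles Step~2.

For Step~3 in a non-degenerate game, take $i$ and $j$ with $t_i\le\xi<t_{i+1}$ and $\xi_j\le\xi<\xi_{j+1}$. The $m$ inequalities binding at $p_i$ and the $n-1$ binding along the edge $[q_j,q_{j+1}]$ form a basis, since $c^Ty$ is not constant on this edge. By \eqref{eq:solution}, this basis is optimal from $\xi$ up to
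\begin{equation}\label{eq:next}
 \xi'=\min\{t_{i+1},\,\xi_{j+1}\}.
\end{equation}
This $\xi'$ is maximal: beyond $t_{i+1}$ the vertex $p_{i+1}$ is better than $p_i$, and beyond $\xi_{j+1}$ the solution leaves $Q$. We run the algorithm with these bases.

\begin{thm}\label{th:main}
For every non-degenerate $m\times n$ game of rank~1, the parametric algorithm outputs each Nash equilibrium exactly once, and nothing else. It makes fewer than $f_0(P)+f_0(Q)$ stops and takes time
\[
 O\bigl((m+n)^3\,(f_0(P)+f_0(Q))\bigr).
\]
In particular, its running time is polynomial in $f_0(P)f_0(Q)$.
\end{thm}

\begin{proof}
By \eqref{eq:next}, the stops are found by merging the sorted lists $t_1,\dots,t_k$ and $\xi_0,\dots,\xi_l$ within $[\xi_{\min},\xi_{\max}]$. So there are at most $k+l+1<f_0(P)+f_0(Q)$ of them. Given the two paths, Step~2 takes time $O(m+n)$ by \eqref{eq:solution}. The time bounds follow from Lemma~\ref{le:path} and \eqref{eq:size}.

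Every output comes from a zero of $F$ and is thus an equilibrium. Conversely, let $z^*\in P\times Q$ be a zero of $F$, and let $\xi^*$ be its value of $c^Ty$. Since $F\le0$, the optimal solutions of $\LP(\xi^*)$ are the zeros of $F$ with $c^Ty=\xi^*$. They form a convex set, which is finite by Lemma~\ref{le:zeros}. So $z^*$ is the only optimal solution.

Between two consecutive stops, the solution of the current basis is optimal and runs through a line segment in $P\times Q$, along which $c^Ty$ increases strictly. If $\xi^*$ lay strictly between them, $z^*$ would be an inner point of that segment. But $z^*$ is a vertex by Lemma~\ref{le:zeros}. Hence $\xi^*$ is a stop, and the equilibrium is output there and at no other stop.
\end{proof}

\begin{rem}
In general position, as assumed in \cite{theobald}, $\LP(\xi)$ has a unique optimal solution for all but finitely many $\xi$. Step~3 then leaves no choice, so the run above is the one considered there.

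If there are ties, every other choice of bases gives the same output and obeys the same bound on the number of stops. Indeed, suppose that $\xi'$ is neither one of the $t_i$ nor the value of $c^Ty$ at a vertex of $Q$. By \eqref{eq:solution}, the optimal value is an affine function of the parameter near $\xi'$. A basis that is optimal on $[\xi,\xi']$ stays feasible a little beyond $\xi'$, because its $Q$-part has not reached the end of its edge. Its objective value is affine, because its $P$-part is constant. So it stays optimal, and $\xi'$ is not a stop. The last two paragraphs of the proof apply unchanged.
\end{rem}

\subsection{Degenerate games}

In a degenerate game the equilibria can form continua; their maximal convex pieces are described in \cite[Section~6]{agmss}. The two paths also give a short description of the equilibrium set. It is not needed for Theorem~\ref{th:main}, and we attach no time bound to it.

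\begin{prop}
In any game of rank~1, every Nash equilibrium $(x,y)$ satisfies $b^Tx=s(p_i)$ for some $i$, or $c^Ty=s(q_j)$ for some $j$.
\end{prop}

\begin{proof}
With $\lambda=b^Tx$ and $\xi=c^Ty$ we have $F=\lambda\xi-\pi_1-\pi_2$. Given a zero $(p,q)$ of $F$, replace $p$ and $q$ by the points of the two paths with the same $\lambda$ and $\xi$. By Lemma~\ref{le:path}(c) this does not decrease $F$, so we again have a zero. If the claim fails, both points are inner points of edges of the paths. On the product of these edges, $F$ is $\lambda\xi$ plus an affine function of the coordinates $(\lambda,\xi)$. Such a function has no interior maximum, which contradicts $F\le0$.
\end{proof}

Thus the set of equilibria is a union of at most $f_0(P)+f_0(Q)$ polytopes. To obtain them, take the programs $\LP(\xi_j)$ and their counterparts with the players exchanged, and keep the optimal sets of those with value~$0$.

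\subsection{Example}

We revisit the game of \cite[Section~4.3]{theobald},
\[
 A=\begin{pmatrix}2&7\\1&8\end{pmatrix},\qquad B=A^T,\qquad b=c=(2,4)^T .
\]
Both paths run through the strategies $(1,0)$, $(\frac12,\frac12)$, $(0,1)$, at which $(s,\pi)$ equals $(2,2)$, $(3,\frac92)$, $(4,8)$. The path in $P$ contributes its slopes $\frac52,\frac72$, and the path in $Q$ its $s$-values $2,3,4$. Merging gives
\[
 \begin{array}{c|ccccc}
 \text{stop} & 2&5/2&3&7/2&4\\ \hline
 \text{optimal value} & 0&-1/4&0&-1/4&0
 \end{array}
\]
So there are three equilibria, and in each both players use the same strategy.

This game also exhibits the other phenomenon found in \cite[Theorem~3.1]{theobald}. The best response to a pure strategy is the pure strategy with the same index. Hence every Lemke--Howson path from the artificial equilibrium ends after two pivots at a pure equilibrium, and none reaches the mixed one.

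\section{Conclusion and outlook}

For a non-degenerate game of rank~1, the parametric algorithm amounts to merging two edge paths, and it is correct because a vertex cannot lie inside a segment. The resulting bound depends on the vertex numbers of $P$ and $Q$; it does not bound the time in terms of the number of equilibria. For games of higher rank the program still splits into a part on $P$ and a part on $Q$. The parameter is then a vector, however, and the two paths would have to be replaced by complexes of higher dimension.

\end{document}
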